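\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\EV}{\mathsf{E}}
\newcommand{\ARL}{\mathsf{ARL}}
\newcommand{\LPFA}{\mathsf{LPFA}}
\newcommand{\LPD}{\mathsf{LPD}}
\newcommand{\WL}{\mathsf{WL}}
\newcommand{\FMA}{\mathsf{FMA}}
\newcommand{\class}{\mathbb{C}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Controlling False Alarms in Intermittent Change Detection: Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a change in the observed process lasts only for a limited time, it is natural to judge a detection rule by its local probabilities of false alarm and of detection. Sokolov, Spivak, and Tartakovsky showed that bounding the local conditional probability of false alarm is more stringent than bounding its unconditional version, which in turn is more stringent than bounding the average run length. We derive both of their run length bounds from one pathwise inequality, with the best possible constants. We also give short, self-contained proofs of their performance bounds for the window-limited CUSUM and finite moving average rules.
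\end{abstract}

\section{Introduction}

Changes of finite duration occur in navigation integrity monitoring, network security, and surveillance. A late alarm is of little use in these applications, so one maximizes the probability of timely detection subject to a restriction on false alarms. One then has to decide which restriction to impose and how to meet it.

Both questions are treated by \citet{SST}, hereafter SST. None of their statements is labeled a theorem. We take their main result to be the comparison of three false alarm constraints (their Propositions 1--3), since it justifies their optimality criterion. We also prove their other two numbered results, the design bounds for window-limited rules (their Lemmas 1 and 2).

The relation between local false alarm probabilities and the average run length (ARL) goes back to \citet{Lai} in the unconditional case. A conditional version, with a weaker constant than that of SST, is Lemma 1 of \citet{TBKN}. More recently, \citet{NW} obtained the run length bounds for windows of length one in the setting of $p$-value charts, and \citet[eq.~(7)]{Ramdas} bounded the ARL by summing a linear bound on the survival function. Our argument is this standard summation, applied to blocks of observations. Design bounds for the unconditional false alarm probability are due to \citet{GFN} and \citet{ER}. SST obtain the conditional ones from the theory of associated random variables \citep{Robbins,EPW}.

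The present note makes the following simplifications.
\begin{enumerate}
\item Both ARL bounds follow from counting the blocks that pass without an alarm. In the conditional case, this replaces a decomposition into residue classes, a product formula in each class, and separate estimates of an inner and an outer sum. In the unconditional case, it also supplies a missing step: SST compute the ARL of one rule without proving that this rule is extremal.
\item The constraints are separated by a constant and a uniform stopping time, in place of parametric families with geometric tails.
\item The design bounds are proved without the theory of association or any covariance inequality. Dependence between overlapping sums is handled by the fact that the minimum of numbers in $[0,1]$ is at least their product.
\end{enumerate}

Section~\ref{sec:form} sets up the problem and proves the main theorem. Section~\ref{sec:rules} recalls the detection rules, and Section~\ref{sec:design} proves the design bounds. Section~\ref{sec:concl} concludes.

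\section{Change detection formulations}\label{sec:form}

\subsection{The model}

Under $\Pb_\nu(\cdot\mid N=k)$ the observations $Y_1,Y_2,\dots$ are independent, $Y_{\nu+1},\dots,Y_{\nu+k}$ have density $f$, and all the others have density $g$. Under $\Pb_\infty$ they all have density $g$. A detection procedure is a stopping time $T$, possibly randomized, with values in $\{1,2,\dots\}\cup\{\infty\}$. For an integer $m\ge1$ and a probability mass function $\pi$ on the positive integers with support $\mathcal D$, let
\begin{align*}
\ARL(T)&=\EV_\infty T,\\
\LPFA^\star_m(T)&=\sup_{\ell\ge0}\Pb_\infty(\ell<T\le\ell+m),\\
\LPFA_m(T)&=\sup_{\ell\ge0}\Pb_\infty(T\le\ell+m\mid T>\ell),\\
\LPD_\pi(T)&=\inf_{\nu\ge0}\sum_{k\in\mathcal D}\pi_k\,\Pb_\nu(T\le\nu+k\mid T>\nu,\,N=k).
\end{align*}
Indices for which the conditioning event has probability zero are omitted.

\subsection{Classes of procedures}

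For $\gamma\ge1$ and $0<\alpha<1$, the three constraints define the classes
\begin{gather*}
\class_\gamma=\{T:\ARL(T)\ge\gamma\},\\
\class^\star(m,\alpha)=\{T:\LPFA^\star_m(T)\le\alpha\},\qquad
\class(m,\alpha)=\{T:\LPFA_m(T)\le\alpha\}.
\end{gather*}
The next theorem contains Propositions 1--3 of SST. It concerns only the $\Pb_\infty$-distribution of $T$, so it holds for dependent observations as well.

\begin{theorem}\label{thm:main}
Let $m,m'\ge1$, $0<\alpha,\alpha'<1$, and $\gamma\ge1$.
\begin{enumerate}
\item[(i)] $\class(m,\alpha)\subseteq\class^\star(m,\alpha)$.
\item[(ii)] If $T\in\class(m,\alpha)$, then $\ARL(T)\ge1+m(1/\alpha-1)$.
\item[(iii)] If $T\in\class^\star(m,\alpha)$, then
\[
\ARL(T)\ge1+m\sum_{k\ge1}(1-k\alpha)^+\ge1+\frac m2\big(\lfloor1/\alpha\rfloor-1\big).
\]
\item[(iv)] $\class_\gamma$ is contained in neither $\class^\star(m,\alpha)$ nor $\class(m,\alpha)$, and $\class^\star(m,\alpha)$ is not contained in $\class(m',\alpha')$.
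\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) holds because dividing by $\Pb_\infty(T>\ell)$ cannot decrease a probability.

Let $B=\lfloor(T-1)/m\rfloor$ be the number of blocks of length $m$ completed without an alarm. Put $p_k=\Pb_\infty(B\ge k)=\Pb_\infty(T>km)$, so that $p_0=1$. Since $T\ge1+mB$,
\begin{equation}\label{eq:block}
\ARL(T)\ge1+m\sum_{k\ge1}p_k.
\end{equation}
In case (ii), the constraint at $\ell=km$ reads $p_k-p_{k+1}\le\alpha p_k$. Thus $p_k\ge(1-\alpha)^k$, and the sum is at least $1/\alpha-1$. In case (iii), it reads $p_k-p_{k+1}\le\alpha$. Thus $p_k\ge(1-k\alpha)^+\ge(1-k/K)^+$ with $K=\lfloor1/\alpha\rfloor$, and the last terms sum to $(K-1)/2$.

For (iv), the constant $T=\lceil\gamma\rceil$ lies in $\class_\gamma$ and has $\LPFA^\star_m(T)=\LPFA_m(T)=1$. If $T$ is uniform on $\{1,\dots,L\}$ with $L\ge m/\alpha$, then $T\in\class^\star(m,\alpha)$, while taking $\ell=L-1$ shows that $\LPFA_{m'}(T)=1$.
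\end{proof}

The bound in (ii) and the first bound in (iii) cannot be improved. Take $T=1+mB$, where $\Pb_\infty(B\ge k)$ equals $(1-\alpha)^k$ or $(1-k\alpha)^+$, respectively. Each window $(\ell,\ell+m]$ contains exactly one of the times $1+km$, so $T$ lies in the required class, and \eqref{eq:block} is an equality. The first of these rules appears in \citet[App.~A.1]{Ramdas}, and the second is the one considered by SST.

In the i.i.d.\ model, part (iv) needs no randomization unless $Y_1$ is degenerate. Choose a set $A$ with $\rho=\max\{\Pb_\infty(Y_1\in A),\Pb_\infty(Y_1\notin A)\}<1$. The stopping time $r+\sum_{i=1}^r2^i\,\mathbf 1\{Y_i\in A\}$ is bounded and takes each value with probability at most $\rho^r$. It can therefore replace the uniform one as soon as $m\rho^r\le\alpha$.

\section{Likelihood ratio-based rules}\label{sec:rules}

Let $\lambda_i=\log[f(Y_i)/g(Y_i)]$ and $S_a^n=\lambda_a+\dots+\lambda_n$. Infinite values of $\lambda_i$ are harmless below, because $\lambda_i<\infty$ under $\Pb_\infty$ and no proof evaluates a sum that straddles the change point. Fix a window size $M\ge1$ and a threshold $b\in\mathbb R$.

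The window-limited CUSUM rule is
\[
T_{\WL}=\inf\{n\ge1:V_n\ge b\},\qquad V_n=\max_{1\le k\le n\wedge M}S_{n-k+1}^n,
\]
and $M=\infty$ gives the ordinary CUSUM rule. Maximizing the log-likelihood ratio over both ends of a change of duration at most $M$ yields $\max_{j\le n}V_j$. A sequence and its running maximum first reach $b$ at the same time, so these are the maximum likelihood rules, as SST observed.

The finite moving average (FMA) rule is
\[
T_{\FMA}=\inf\{n\ge1:S^n_{\max\{1,n-M+1\}}\ge b_n\},
\]
where $b_n=b$ for $n\ge M$ and
\begin{equation}\label{eq:bn}
\Pb_\infty(S_1^n<b_n)\ge\Pb_\infty(S_1^M<b)\qquad\text{for }n<M.
\end{equation}
The modified FMA of SST is the case of equality in \eqref{eq:bn}. The classical FMA, which makes no test before time $M$, corresponds to $b_n=\infty$ for $n<M$.

\section{Choosing thresholds}\label{sec:design}

Call an event \emph{quiet} if it is a finite intersection of events of the form $\{S_a^n<c\}$. For both rules, $\{T>\ell\}$ is quiet. The false alarm bounds would be immediate if every test used fresh data, and the following lemma says that sharing data can only help.

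The inequality is a case of those of \citet{Harris} and \citet{EPW}. We prove it directly by splitting one variable at a time into independent copies, a device borrowed from percolation theory \citep[cf.][]{McDiarmid,BK}.

\begin{lemma}\label{lem:split}
If $A_1,\dots,A_r$ are quiet, then $\Pb_\infty(\bigcap_jA_j)\ge\prod_j\Pb_\infty(A_j)$.
\end{lemma}

\begin{proof}
Suppose the events involve only $\lambda=(\lambda_1,\dots,\lambda_L)$, and take copies $\lambda^{(1)},\dots,\lambda^{(r)}$ independent of $\lambda$ and of each other. Let $q_t$ be the probability that all the events occur when each $A_j$ is evaluated at
\[
(\lambda^{(j)}_1,\dots,\lambda^{(j)}_t,\lambda_{t+1},\dots,\lambda_L).
\]
The claim is that $q_0\ge q_L$. To compare $q_{t-1}$ with $q_t$, condition on all originals and copies whose time index differs from $t$. Then $A_j$ says that its $t$th argument is less than some $c_j\in[-\infty,\infty]$, which is the same in both cases. This argument is shared by all the events in $q_{t-1}$ and independent across them in $q_t$. Hence, with $F(c)=\Pb_\infty(\lambda_t<c)$,
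\[
q_{t-1}=\EV\min_jF(c_j)\ \ge\ \EV\prod_jF(c_j)=q_t.\qedhere
\]
\end{proof}

\subsection{Window-limited CUSUM design}

The two inequalities below form Lemma 1 of SST. The equality is a by-product of the proof.

\begin{proposition}\label{prop:wl}
For finite $M$,
\begin{align*}
\LPFA_m(T_{\WL})&\le1-\Big[\prod_{k=1}^M\Pb_\infty(S_1^k<b)\Big]^m,\\
\LPD_\pi(T_{\WL})&=\sum_{k\in\mathcal D}\pi_k\,\Pb_0(T_{\WL}\le k\mid N=k)
\ge\sum_{k\in\mathcal D}\pi_k\,\Pb_0(S_1^{k\wedge M}\ge b\mid N=k).
\end{align*}
\end{proposition}

\begin{proof}
Write $T=T_{\WL}$. The event $\{T>\ell+m\}$ is the intersection of $\{T>\ell\}$ with at most $m$ events $\{S_{n-k+1}^n<b\}$ for each length $k\le M$. By Lemma~\ref{lem:split},
\[
\Pb_\infty(T>\ell+m)\ge\Pb_\infty(T>\ell)\prod_{k=1}^M\Pb_\infty(S_1^k<b)^m,
\]
which is the first bound.

Let $T'$ be the same rule applied to $Y_{\nu+1},Y_{\nu+2},\dots$. Every sum tested by $T'$ is also tested by $T$, so $T\le\nu+T'$. Since $T'$ is independent of $\{T>\nu\}$,
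\begin{equation}\label{eq:restart}
\Pb_\nu(T\le\nu+k\mid T>\nu,N=k)\ge\Pb_\nu(T'\le k\mid N=k)=\Pb_0(T\le k\mid N=k).
\end{equation}
Thus the infimum in $\LPD_\pi$ is attained at $\nu=0$. Finally, $S_1^{k\wedge M}\ge b$ implies $T\le k$.
\end{proof}

The restart argument is that of \citet{Lorden}. It does not require $M<\infty$, so \eqref{eq:restart} also shows that $\nu=0$ is the least favorable change point for the ordinary CUSUM, which SST state as a conjecture in their Section 4.1.

\subsection{FMA design}

The same reasoning gives Lemma 2 of SST.

\begin{proposition}\label{prop:fma}
Under \eqref{eq:bn},
\[
\LPFA_m(T_{\FMA})\le1-\big[\Pb_\infty(S_1^M<b)\big]^m.
\]
If $M\le\inf\mathcal D$, then also $\LPD_\pi(T_{\FMA})\ge\Pb_0(S_1^M\ge b\mid N=M)$.
\end{proposition}

\begin{proof}
Write $T=T_{\FMA}$. The event $\{T>\ell+m\}$ is the intersection of $\{T>\ell\}$ with $m$ quiet events, each of $\Pb_\infty$-probability at least $\Pb_\infty(S_1^M<b)$. Lemma~\ref{lem:split} gives the first bound. If $N=k\ge M$, the event $\{S_{\nu+1}^{\nu+M}\ge b\}$ implies $T\le\nu+k$, is independent of $\{T>\nu\}$, and has probability $\Pb_0(S_1^M\ge b\mid N=M)$. This gives the second.
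\end{proof}

\section{Conclusions and discussion}\label{sec:concl}

We have proved all five numbered results of SST at full strength, using no external theorem. Their arguments were already elementary, and the devices used here are classical, so the gain is in economy and completeness.

For the main theorem, the proof shows that only the disjoint windows $(km,(k+1)m]$ matter. Over one such window the survival probability can lose a fraction $\alpha$ under the conditional constraint and an amount $\alpha$ under the unconditional one. This accounts for the smallest possible ARLs, which are asymptotic to $m/\alpha$ and $m/(2\alpha)$ as $\alpha\to0$.

For the design bounds, the underlying product inequality is the one that SST cite. Its usual derivation combines a one-variable covariance inequality, an induction on the variables through conditional covariances, and a second induction on the events. Lemma~\ref{lem:split} replaces these by a single pass through the variables.

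\end{document}
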